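\documentclass[final,3p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\begin{frontmatter}
\title{One vector at a time: Sharp limits on the online flipping of frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Flipping the signs of frame elements can reduce the average coherence $\nu$ of a frame while preserving its worst-case coherence $\mu$.
Bajwa, Calderbank and Mixon gave a greedy rule that signs each element as it arrives and achieves $\nu\leq\mu/\sqrt{M}$ for every $M\times N$ unit norm frame with $N\geq M^2+3M+3$.
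This paper determines how far any deterministic online rule, with unlimited computation, can improve on that result.
For fixed $\alpha\in(0,1)$ and $M^{1+\alpha}\leq N\leq 2M^2$, we find the best guarantee on $\nu/\mu$ up to a factor $1+o(1)$ as $M\to\infty$.
The resulting threshold for $\nu\leq\mu/\sqrt{M}$ is $N\sim M^2\log\log M/(2\log M)$ for real frames, and twice that for complex frames.
We first construct incoherent frames that defeat any given rule, and we then prove the existence of a matching rule, with no claim of efficiency.
Finally, we show that the threshold of the greedy rule on complex frames is $N\sim M^2$, and that the threshold for randomized online rules on inputs fixed in advance has order $M\sqrt{\log M}$.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Sparse signal processing relies on redundant systems of vectors that are far from parallel to one another.
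Let $\F$ be $\R$ or $\C$.
An $M\times N$ \emph{unit norm frame} over $\F$ is a matrix $F$ of rank $M$ whose columns $f_1,\ldots,f_N$ are unit vectors.
Its \emph{worst-case coherence} and \emph{average coherence} are
\begin{equation*}
\mu_F:=\max_{i\neq j}|\langle f_i,f_j\rangle|
\qquad\mbox{and}\qquad
\nu_F:=\tfrac{1}{N-1}\max_{i}\Big|\sum_{j\neq i}\langle f_i,f_j\rangle\Big|.
\end{equation*}
The detection and recovery guarantees of \cite{BCJ,BCM} apply to frames for which both parameters are small in the following sense:

\begin{definition}[\cite{BCJ}]
The \emph{Strong Coherence Property} for an $M\times N$ unit norm frame $F$ consists of the two inequalities
\begin{equation*}
\mbox{(SCP-1)}~~~\mu_F\leq\tfrac{1}{164\log N}\qquad\mbox{and}\qquad\mbox{(SCP-2)}~~~\nu_F\leq\tfrac{\mu_F}{\sqrt{M}}.
\end{equation*}
\end{definition}

Bajwa, Calderbank and Mixon \cite[Section~5]{BCM} proposed to obtain (SCP-2) by \emph{flipping}, that is, by passing to $G=[\eps_1f_1\cdots\eps_Nf_N]$ with $\eps_t\in\{\pm1\}$.
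This changes neither the worst-case coherence nor the spectral norm.
They showed that independent random signs succeed with positive probability once $N-1>4M\log 4N$.
They also gave a deterministic procedure, \emph{linear-time flipping}, which keeps $f_t$ unless $-f_t$ would give a shorter running sum.
It succeeds whenever $N\geq M^2+3M+3$.
These results are revisited in \cite{Mixon} and adapted to subspaces in \cite{CTX}.

Both procedures fix the sign of each frame element before seeing the next one.
If the whole frame is available in advance, then Spencer's theorem \cite{Spencer85}, applied to the real and imaginary parts of $F^*F-\mathrm{I}$, gives $\nu_G=O(\mu_F/\sqrt{N})$, and so a constant redundancy suffices.
Our subject is the price of deciding one element at a time.

\begin{definition}
A \emph{deterministic online rule} for $M\times N$ frames over $\F$ is a sequence of functions $\eps_t=\eps_t(f_1,\ldots,f_t)\in\{\pm1\}$, $t=1,\ldots,N$.
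A \emph{randomized online rule} may also use randomness that is independent of the input.
\end{definition}

A rule may depend on $M$ and $N$, remember the entire past, and use unlimited time.
Such rules have been studied in vector balancing since Spencer \cite{Spencer77}, who showed that an adversary can force a signed sum of $N$ unit vectors to have length $\sqrt{N}$ by always playing orthogonally to the running sum.
Recent work treats randomized rules on fixed inputs \cite{ALS,AT,KRR} and greedy rules on a fixed finite set of vectors \cite{greedy}.
In these problems, the norm that measures the signed sum is given in advance.
Average coherence instead tests the sum against the frame elements themselves, including those that have not yet arrived.
Spencer's adversary could finish with an element parallel to the sum, but that element may also increase $\mu_F$, which makes (SCP-2) easier to satisfy.
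We know of no earlier lower bound for this problem, and of no deterministic online rule with a guarantee for $N=o(M^2)$.

This paper locates the thresholds listed in Table~\ref{table}.
In Section~2, we state the main result, an asymptotic formula for the best ratio $\nu_G/\mu_G$ that a deterministic online rule can guarantee when $M^{1+\alpha}\leq N\leq2M^2$.
It shows that the requirement $N\geq M^2+3M+3$ can be relaxed by a factor of order $\log M/\log\log M$ and no more.
Section~3 proves the lower bound by constructing, for each rule, a frame with nearly optimal worst-case coherence and spectral norm on which the rule performs badly.
Next, Section~4 proves that a matching rule exists; we do not claim that it is efficient.
Finally, Section~5 treats linear-time flipping on complex frames, as well as randomized rules.

\begin{table}[h]
\begin{center}
\begin{tabular}{llll}
\hline
Rule & $\R/\C$ & Sufficient $N$ from \cite{BCM} & Threshold for (SCP-2)\\
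\hline
Linear-time flipping & $\C$ & $M^2+3M+3$ & $(1+o(1))\,M^2$\\
Best deterministic online & $\C$ & $M^2+3M+3$ & $(1+o(1))\,M^2\log\log M/\log M$\\
Best deterministic online & $\R$ & $M^2+3M+3$ & $(\frac12+o(1))\,M^2\log\log M/\log M$\\
Best randomized online & both & $O(M\log M)$ & $\Theta(M\sqrt{\log M})$\\
\hline
\end{tabular}
\caption{\label{table}The number of frame elements beyond which (SCP-2) can be guaranteed, as $M\to\infty$. Corollary~\ref{cor.threshold} and Theorems~\ref{thm.greedy} and~\ref{thm.random} give the precise statements.}
\end{center}
\end{table}

We close this section with notation.
Put $\beta:=1$ if $\F=\R$ and $\beta:=2$ if $\F=\C$.
We often view $\F^d$ as $\R^{\beta d}$ with the inner product $x\cdot y:=\mathrm{Re}\langle x,y\rangle$.
Transposes, gradients and covariances always refer to this real structure.
We write $\|x\|$ for the Euclidean norm, and $\|A\|_2$ and $\|A\|_{\mathrm{F}}$ for the spectral and Frobenius norms.
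The letters $g$ and $\gamma$ denote a standard real Gaussian vector and scalar, independent of everything else.
Logarithms are natural, and $G$ always denotes the output of a rule on input $F$.

\section{The threshold for deterministic online flipping}

The best guarantee available to a deterministic online rule is
\begin{equation*}
R_\F(M,N):=\inf_{\mathrm{rules}}~\sup_{F}~\frac{\nu_G}{\mu_G},
\end{equation*}
where the supremum is over $M\times N$ unit norm frames over $\F$.

\begin{theorem}[Optimal online flipping]
\label{thm.main}
Fix $\alpha\in(0,1)$.
As $M\to\infty$, uniformly over $M^{1+\alpha}\leq N\leq 2M^2$,
\begin{equation*}
R_\F(M,N)=(1+o(1))\sqrt{\frac{\beta M\log\log M}{2N\log(N/M)}}.
\end{equation*}
\end{theorem}

The two halves of this statement are Theorems~\ref{thm.lower} and~\ref{thm.upper} below.
Before proving them, we record what they say about (SCP-2).

\begin{corollary}
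\label{cor.threshold}
Fix $\alpha,\delta\in(0,1)$, put $N_*:=\frac{\beta M^2\log\log M}{2\log M}$, and take $M$ sufficiently large.
\begin{enumerate}
\item[(i)] If $N\geq(1+\delta)N_*$, then some deterministic online rule achieves (SCP-2) on every $M\times N$ unit norm frame over $\F$.
\item[(ii)] If $M^{1+\alpha}\leq N\leq(1-\delta)N_*$, then every deterministic online rule fails to achieve (SCP-2) on some $M\times N$ unit norm frame over $\F$ that satisfies (SCP-1).
\end{enumerate}
\end{corollary}

\begin{proof}
The square root in Theorem~\ref{thm.main} decreases with $N$, and at $N=(1\pm\delta)N_*$ it equals $(1\pm\delta+o(1))^{-1/2}M^{-1/2}$.
The frames of Theorem~\ref{thm.lower} satisfy (SCP-1), and linear-time flipping covers $N>2M^2$.
\end{proof}

Throughout Sections~3 and~4, $N$ lies in the range of Theorem~\ref{thm.main}, $M$ is large, and
\begin{equation*}
L:=\log M,\qquad r:=\frac{N}{M},\qquad \Lambda:=\sqrt{\frac{\beta MN\log L}{2\log r}}.
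\end{equation*}
Thus $\alpha L\leq\log r\leq 2L$, and the goal is $R_\F(M,N)=(1+o(1))\Lambda/N$.
Implied constants and $o(1)$ terms may depend on $\alpha$ and on a fixed parameter $\eta$, but not on $N$ or the rule.
All other parameters are local to their section.

\section{Frames that defeat a given rule}

The Welch bound \cite{Welch} gives $\mu_F^2\geq\frac{N-M}{M(N-1)}$ for any $N$ unit vectors in $\F^M$, and we always have $\|F\|_2^2\geq\frac{N}{M}$.
The frames in the following theorem come close to both limits.

\begin{theorem}[Lower bound]
\label{thm.lower}
Fix $\eta\in(0,\frac14)$.
For every deterministic online rule, there is an $M\times N$ unit norm frame $F$ over $\F$ such that
\begin{equation*}
\mu_F\leq\frac{L^\eta}{\sqrt{M}},\qquad \|F\|_2^2\leq L^\eta\frac{N}{M},\qquad
\frac{\nu_G}{\mu_G}\geq\big((1-\eta)^{5/2}-o(1)\big)\frac{\Lambda}{N}.
\end{equation*}
\end{theorem}

Since the rule is deterministic, we may choose each frame element after seeing the earlier signs.
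Our aim is to produce one element that correlates strongly with the signed sum, yet weakly with each individual element before it.
We work in epochs, and we force the signed sum in each epoch to behave like a Gaussian vector.
Such a vector is close to one whose correlations with the frame elements are all at most about $\sqrt{2\log r}$ standard deviations.
Letting the amplitudes of the epochs grow geometrically then supplies the factor $\log L$ in $\Lambda$.

\subsection{Ingredients}

We use the following known results.

\begin{lemma}[Code-based bases {\cite[Section~3.6]{BCM}}]
\label{lem.code}
For each large power of two $m$, there are $m^2$ orthonormal bases of $\R^m$ whose union has worst-case coherence at most $\sqrt{32/m}$.
\end{lemma}

These are the vectors $x\mapsto m^{-1/2}(-1)^{\mathrm{Tr}(c_0x+c_1x^3+c_2x^5)}$ on the field with $m$ elements, which is the case $t=2$ in \cite{BCM}.
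Fixing $(c_1,c_2)$ gives an orthonormal basis.

\begin{lemma}[Gaussian inequalities]
\label{lem.gauss}
\mbox{}
\begin{enumerate}
\item[(i)] \emph{(Royen \cite{Royen})} Symmetric closed convex sets $K_1,K_2$ satisfy $\Pr(g\in K_1\cap K_2)\geq\Pr(g\in K_1)\Pr(g\in K_2)$.
\item[(ii)] \emph{(Pr\'ekopa \cite{Prekopa})} Marginals of log-concave functions are log-concave.
\item[(iii)] \emph{(Maurey \cite{Maurey})} Let $U:\R^n\to[0,\infty]$ be lower semicontinuous with $\E\,\mathrm{e}^{-U(g)}>0$, and put $W(x):=\inf_y\{U(y)+\frac14\|x-y\|^2\}$. Then $\E\,\mathrm{e}^{W(g)}\,\E\,\mathrm{e}^{-U(g)}\leq1$.
\end{enumerate}
\end{lemma}

Let $m$ be the power of two in $(\eta M/4,\eta M/2]$, and let $d$ be the largest multiple of $m$ with $d\leq M-m$.
Then $d\geq(1-\eta)M$.
Fix orthogonal subspaces $E\cong\F^d$ and $E'\cong\F^m$ of $\F^M$, and let $n:=\beta d$ be the real dimension of $E$.
Put $J:=\lceil(\log L)^2\rceil$, let $B$ be the largest multiple of $2d$ with $JB\leq N$, and set
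\begin{equation*}
T:=\lfloor(1-\eta)B\rfloor,\qquad \kappa:=\sqrt{(1-\eta)n/B}.
\end{equation*}
Note that $JB=(1-o(1))N$.
There will be $J$ epochs of $T$ frame elements each.

Block-diagonal copies of the bases in Lemma~\ref{lem.code} give $m^2$ orthonormal bases of $\R^d$ with the same coherence bound.
Choose disjoint pools $\mathcal{B}_1,\ldots,\mathcal{B}_J\subseteq E$, each a union of $B/d$ of these bases.
If $\F=\C$, multiply half of the bases in each pool by $\mathrm{i}$.
In either case,
\begin{equation}
\label{eq.tight}
\sum_{b\in\mathcal{B}_k}bb^\top=\tfrac{B}{n}\,\mathrm{I}_n.
\end{equation}
Also, let $q_1,\ldots,q_N\in E'$ be the first $N$ vectors from Lemma~\ref{lem.code}, listed one basis after another.

\subsection{Forcing a signed sum to behave like a Gaussian vector}

The next lemma extends Spencer's strategy \cite{Spencer77} by also playing orthogonally to the gradient of a smoothed potential.

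\begin{lemma}
\label{lem.force}
Take a pool $\mathcal{B}_k$, an $\F$-subspace $S\subseteq E$ of dimension at most $2J$, and a convex function $W:E\to\R$ whose gradient is $\frac12$-Lipschitz.
One can choose distinct $b_1,\ldots,b_T\in\mathcal{B}_k$ and vectors $w_1,\ldots,w_T\in E$, with $b_t$ and $w_t$ depending only on $\eps_1,\ldots,\eps_{t-1}$, so that for every sequence of signs:
\begin{enumerate}
\item[(i)] $w_t\perp S$, $\|w_t\|\leq1$ and $\|w_t-b_t\|=O(\sqrt{J/M})$,
\item[(ii)] $\xi:=\kappa\sum_{t=1}^T\eps_tw_t$ satisfies $(1-o(1))\kappa^2T\leq\|\xi\|^2\leq\kappa^2T$,
\item[(iii)] $W(\xi)\leq\E W(g)+O(M^{1-\alpha/3})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\begin{equation*}
x_t:=\kappa\sum_{j\leq t}\eps_jw_j,\qquad
\Sigma_t:=\mathrm{I}_n-\kappa^2\sum_{j\leq t}b_jb_j^\top,\qquad
h_t(x):=\E W(x+\Sigma_t^{1/2}g).
\end{equation*}
By \eqref{eq.tight}, $\Sigma_t\succeq\eta\mathrm{I}_n$.
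At step $t$, let $P$ be the real orthogonal projection onto the real span of $S$, $x_{t-1}$ and $\nabla h_{t-1}(x_{t-1})$.
Then $\sum_{b\in\mathcal{B}_k}\|Pb\|^2\leq(4J+2)B/n$.
At least $\eta B$ members of the pool are unused, so one of them satisfies $\|Pb\|^2\leq(4J+2)/(\eta n)$.
Call it $b_t$, and put $w_t:=b_t-Pb_t$.
This gives (i).
Since $w_t\cdot x_{t-1}=0$, we have $\|\xi\|^2=\kappa^2\sum_t\|w_t\|^2$, which gives (ii).

For (iii), note that $\nabla^2W$ exists almost everywhere with norm at most $\frac12$, and $\nabla^2h_t(x)=\E\nabla^2W(x+\Sigma_t^{1/2}g)$.
The laws of $x+\Sigma_t^{1/2}g$ and $x'+\Sigma_t^{1/2}g$ are within $\|x-x'\|/\sqrt{\eta}$ in total variation.
Hence $\nabla^2h_t$ is bounded by $\frac12$ and is $O(1)$-Lipschitz in the spectral norm.
Moreover, $h_{t-1}(x)=\E h_t(x+\kappa\gamma b_t)$, and so the matrix $H:=\nabla^2h_{t-1}(x_{t-1})$ is within $O(\kappa)$ of $\nabla^2h_t(x_t)$.
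Taylor's theorem now evaluates $h_{t-1}(x_t)$ in two ways:
\begin{align*}
h_{t-1}(x_t)&=\E h_t(x_t+\kappa\gamma b_t)=h_t(x_t)+\tfrac{\kappa^2}{2}b_t^\top Hb_t+O(\kappa^3),\\
h_{t-1}(x_t)&=h_{t-1}(x_{t-1}+\kappa\eps_tw_t)=h_{t-1}(x_{t-1})+\tfrac{\kappa^2}{2}w_t^\top Hw_t+O(\kappa^3).
\end{align*}
The linear term in the second line vanishes by the choice of $w_t$.
Subtracting gives
\begin{equation*}
h_t(x_t)-h_{t-1}(x_{t-1})=O\big(\kappa^2\|w_t-b_t\|+\kappa^3\big).
\end{equation*}
Both $\|w_t-b_t\|$ and $\kappa$ are $O(\sqrt{J}M^{-\alpha/2})$, while $\kappa^2T\leq n$.
Summing over $t$ therefore gives $h_T(\xi)\leq h_0(0)+O(M^{1-\alpha/3})$.
Finally, $h_0(0)=\E W(g)$, and $W(\xi)\leq h_T(\xi)$ by Jensen's inequality.
\end{proof}

\subsection{Assembling the frame}

We will move the signed sums of the epochs into a convex set of large Gaussian measure, in the spirit of Rothvoss \cite{Rothvoss}.
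The corrections have to be made one epoch at a time, as in the proofs of the inequalities of Maurey \cite{Maurey} and Talagrand \cite{Talagrand} for product measures.

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
Put
\begin{equation*}
\theta:=L^{-(1-\eta)/(2J)},\qquad a_k:=\theta^{J-k},\qquad \sigma^2:=\frac{1}{1-\theta^2},\qquad \tau^2:=2\log(rL^4).
\end{equation*}
Since $(\log L)/J\to0$, we have $a_1\leq\cdots\leq a_J=1$ and
\begin{equation}
\label{eq.params}
a_1=(1+o(1))L^{-(1-\eta)/2},\qquad
\sigma^2=\frac{(1+o(1))J}{(1-\eta)\log L},\qquad
\tau^2=(2+o(1))\log r=\Theta(L).
\end{equation}
For $\zeta=(\zeta_1,\ldots,\zeta_J)\in E^J$, write $v_k(\zeta):=\sum_{j\geq k}\theta^{j-k}\zeta_j$, and define
\begin{equation*}
\mathcal{K}:=\big\{\zeta\in E^J:|\langle b,v_k(\zeta)\rangle|\leq\tau\sigma\mbox{ for every }k\mbox{ and every }b\in\mathcal{B}_k\big\}.
\end{equation*}
Let $g_1,\ldots,g_J$ be independent standard Gaussian vectors in $E\cong\R^n$.
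At $\zeta=(g_1,\ldots,g_J)$, the scalar $\langle b,v_k(\zeta)\rangle$ has $\beta$ independent real Gaussian components of variance at most $\sigma^2$.
Each of the at most $N$ constraints therefore fails with probability at most $\mathrm{e}^{-\tau^2/2}=M/(NL^4)$.
Define
\begin{equation*}
U_k(\zeta_1,\ldots,\zeta_k):=-\log\Pr\big((\zeta_1,\ldots,\zeta_k,g_{k+1},\ldots,g_J)\in\mathcal{K}\big).
\end{equation*}
Lemma~\ref{lem.gauss}(i) gives $U_0\leq2M/L^4$.
Each $U_k$ is nonnegative, is convex by Lemma~\ref{lem.gauss}(ii), and is lower semicontinuous because $\mathcal{K}$ is closed.
The last one, $U_J$, is zero on $\mathcal{K}$ and infinite elsewhere.

We now describe epoch $k$.
Suppose the earlier epochs have produced $\xi_j,\zeta_j\in E$ for $j<k$, with $U_{k-1}(\zeta_1,\ldots,\zeta_{k-1})$ finite.
Let $S$ be the $\F$-span of these vectors, and put
\begin{equation*}
W(x):=\min_{y\in E}\big\{U_k(\zeta_1,\ldots,\zeta_{k-1},y)+\tfrac14\|x-y\|^2\big\}.
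\end{equation*}
This is the Moreau envelope of a proper closed convex function, so it is convex with $\frac12$-Lipschitz gradient.
Lemma~\ref{lem.gauss}(iii) and Jensen's inequality give $\E W(g)\leq U_{k-1}(\zeta_1,\ldots,\zeta_{k-1})$.
Apply Lemma~\ref{lem.force} to $\mathcal{B}_k$, $S$ and $W$, numbering its steps by $(k-1)T<t\leq kT$.
At step $t$, obtain $\eps_t$ by giving the rule the unit vector
\begin{equation*}
f_t:=a_kw_t+\big(1-a_k^2\|w_t\|^2\big)^{1/2}q_t.
\end{equation*}
Let $\xi_k$ be the resulting vector $\xi$, and let $\zeta_k$ be the minimizer in the definition of $W(\xi_k)$.
Lemma~\ref{lem.force}(iii) gives
\begin{equation*}
U_k(\zeta_1,\ldots,\zeta_k)+\tfrac14\|\xi_k-\zeta_k\|^2\leq U_{k-1}(\zeta_1,\ldots,\zeta_{k-1})+O(M^{1-\alpha/3}).
\end{equation*}
In particular, the construction can continue.
Summing over $k$ shows that
\begin{equation}
\label{eq.close}
\zeta\in\mathcal{K}\qquad\mbox{and}\qquad\|\xi_k-\zeta_k\|=O(\sqrt{M}/L^2)\quad\mbox{for every }k.
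\end{equation}

After the last epoch, we give the rule the element
\begin{equation*}
f_{JT+1}:=\frac{u}{\|u\|},\qquad\mbox{where}\qquad u:=\sum_{k=1}^J\frac{\zeta_k}{a_k}=\frac{v_1(\zeta)}{a_1}.
\end{equation*}
At least $\eta N-1\geq M$ positions remain.
We fill them with unit vectors satisfying $\|f_t-q_t\|\leq N^{-2}$, chosen in general position so that $F$ has rank $M$.

Next, we bound the worst-case coherence.
The $\xi_k$'s are mutually orthogonal by the choice of $S$, and they have norm $\Theta(\sqrt{M})$.
Together with \eqref{eq.close}, this gives $\|v_k(\zeta)\|=O(\sigma\sqrt{M})$ and $\|v_1(\zeta)\|=\Omega(\sqrt{M})$.
Hence
\begin{equation}
\label{eq.u}
\|u\|=\Omega\big(\sqrt{M}L^{(1-\eta)/2}\big)\qquad\mbox{and}\qquad\|u\|=O\big(\sigma\sqrt{M}L^{(1-\eta)/2}\big).
\end{equation}
If $t$ lies in epoch $k$, then $w_t\perp\zeta_j$ for $j<k$.
Since $a_k/a_j=\theta^{j-k}$ and $\zeta\in\mathcal{K}$, we get
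\begin{equation*}
|\langle f_t,u\rangle|=|\langle w_t,v_k(\zeta)\rangle|\leq\tau\sigma+\|w_t-b_t\|\,\|v_k(\zeta)\|=\tau\sigma+O(\sigma\sqrt{J})=(1+o(1))\tau\sigma.
\end{equation*}
All other inner products between distinct frame elements are $O(\sqrt{J/M})$ by Lemmas~\ref{lem.code} and~\ref{lem.force}(i), and this is $o(\tau\sigma/\|u\|)$ by \eqref{eq.params} and \eqref{eq.u}.
Therefore,
\begin{equation}
\label{eq.mu}
\mu_F\leq(1+o(1))\frac{\tau\sigma}{\|u\|}=O\Big(\frac{\sigma L^{\eta/2}}{\sqrt{M}}\Big),
\end{equation}
which is at most $L^\eta/\sqrt{M}$ for large $M$.
For the spectral norm, the matrices with columns $b_t$ and $q_t$ each have squared spectral norm $O(N/M)$, and the matrix with columns $w_t-b_t$ has squared Frobenius norm $O(JN/M)$.
Thus $\|F\|_2^2=O(JN/M)$, which is at most $L^\eta N/M$.

Lastly, we bound the average coherence.
The component of $\sum_{t\leq JT}\eps_tf_t$ in $E$ is $s:=\kappa^{-1}\sum_ka_k\xi_k$, and $\|s\|\leq\sqrt{N}$ by Lemma~\ref{lem.force}(ii).
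By \eqref{eq.close}, $u$ is within $O(J\sqrt{M}L^{-3/2})=o(\sqrt{M})$ of $\sum_k\xi_k/a_k$.
Consequently,
\begin{equation*}
|\langle u,s\rangle|\geq\kappa^{-1}\sum_{k=1}^J\|\xi_k\|^2-o(\sqrt{MN})=\big((1-\eta)^{3/2}-o(1)\big)\sqrt{nJN}.
\end{equation*}
Taking $i=JT+1$ in the definition of $\nu_G$ gives $(N-1)\nu_G\geq|\langle u,s\rangle|/\|u\|-N^{-1}$, and the last term is negligible by \eqref{eq.u}.
Combining this with \eqref{eq.mu} and \eqref{eq.params},
\begin{equation*}
\frac{(N-1)\nu_G}{\mu_G}
\geq\big((1-\eta)^{3/2}-o(1)\big)\frac{\sqrt{nJN}}{\tau\sigma}
=\big((1-\eta)^2-o(1)\big)\sqrt{\frac{nN\log L}{2\log r}}.
\end{equation*}
The result follows since $n\geq(1-\eta)\beta M$.
\end{proof}

\section{A rule that attains the lower bound}

We now show that the construction of Section~3 is asymptotically the worst possible input.

\begin{theorem}[Upper bound]
\label{thm.upper}
Fix $\eta>0$.
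There is a deterministic online rule such that $\nu_G/\mu_G\leq(1+\eta+o(1))\Lambda/N$ for every $M\times N$ unit norm frame $F$ over $\F$.
\end{theorem}

In this section, we view $\F^M$ as $\R^D$ with $D:=\beta M$, and we write $s_t:=\sum_{j\leq t}\eps_jf_j$.
The main difficulty is to protect $s_t$ against elements that have not yet arrived.
We do so by keeping it small in the norm
\begin{equation*}
\|x\|_{(t)}:=\min\Big\{\|c\|_1+\sqrt{M}\,\|e\|~:~x=\sum_{j\leq t}c_jf_j+e,~c\in\R^t,~e\in\R^D\Big\}.
\end{equation*}
These norms decrease with $t$.
Whatever the next element turns out to be, the triangle inequality and the Welch bound give
\begin{equation}
\label{eq.dual}
|\langle f_{t+1},s_t\rangle|\leq\max\{\mu_F,M^{-1/2}\}\,\|s_t\|_{(t)}\leq(1+o(1))\,\mu_F\,\|s_t\|_{(t)}.
\end{equation}

\subsection{Two lemmas on Gaussian vectors}

The first lemma lets a Gaussian vector absorb a random sign with no loss in the constant.

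\begin{lemma}
\label{lem.convex}
Let $V$ be a real positive definite matrix, let $V':=V+ff^\top$, and let $\eps$ be a uniformly random sign.
For every convex Lipschitz function $h$,
\begin{equation*}
\E h\big(\eps V'^{-1}f+V'^{-1/2}g\big)\leq\E h\big(V^{-1/2}g\big).
\end{equation*}
Moreover, $V'^{-1}ff^\top V'^{-1}\preceq V^{-1}-V'^{-1}$.
\end{lemma}

\begin{proof}
Put $v:=V'^{-1/2}f$ and $\delta:=\|v\|<1$.
Then $V'^{1/2}V^{-1}V'^{1/2}=(\mathrm{I}-vv^\top)^{-1}=\mathrm{I}+vv^\top/(1-\delta^2)$, which gives the second claim.
After multiplying by $V'^{1/2}$, the first claim compares $\eps v+g$ with a centered Gaussian vector of this covariance.
In both, the component orthogonal to $v$ is standard Gaussian and independent of the component along $v$.
It therefore suffices to compare the scalars $\eps\delta+\gamma$ and $\gamma/\sqrt{1-\delta^2}$.
Both are symmetric, so we may replace $h$ by its even part, which is nondecreasing in $|x|$.
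The ratio of the first density to the second is proportional to $\cosh(\delta x)\mathrm{e}^{-\delta^2x^2/2}$, which is nonincreasing in $|x|$.
Chebyshev's association inequality finishes the proof.
\end{proof}

The second lemma shows that incoherence lets us shorten a Gaussian expansion in $\ell_1$ by thresholding its coefficients.

\begin{lemma}
\label{lem.threshold}
Let $\Phi$ be a real matrix with $B$ columns of norm at most $1$ whose pairwise inner products are at most $\mu$ in magnitude.
Take $\rho,\sigma>0$, $\tau\geq2$ and $V\succeq\rho\mathrm{I}$, and put $z:=V^{-1/2}g$.
Then we can write $\Phi\Phi^\top z=\Phi c+e$, where
\begin{equation*}
\E\|c\|_1\leq\tau^{-1}\sqrt{B\tr(V^{-1}\Phi\Phi^\top)}+B\sigma
\qquad\mbox{and}\qquad
\E\|e\|^2\leq\mathrm{e}^{\tau^2/2}\sigma^{-4}\rho^{-3}(B+B^2\mu^4).
\end{equation*}
\end{lemma}

\begin{proof}
Let $\varphi$ be the standard Gaussian density, and define $\chi(x):=\mathrm{sign}(x)\mathbf{1}_{|x|>\tau}/(2\varphi(\tau))$.
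Then $\E[\gamma\chi(\gamma)]=1$.
The bound $\Pr(|\gamma|>\tau)\leq2\varphi(\tau)/\tau$ gives $\E|\chi(\gamma)|\leq1/\tau$ and $\E\chi(\gamma)^2\leq\mathrm{e}^{\tau^2/2}$.
The function $\psi(x):=x-\chi(x)$ is odd and orthogonal to $x$, so its Hermite expansion starts in degree three.
Also, $\E\psi(\gamma)^2=\E\chi(\gamma)^2-1$.
Hence jointly Gaussian standard variables $\gamma_1,\gamma_2$ satisfy
\begin{equation}
\label{eq.hermite}
|\E\psi(\gamma_1)\psi(\gamma_2)|\leq\mathrm{e}^{\tau^2/2}\,|\E\gamma_1\gamma_2|^3.
\end{equation}

The vector $y:=\Phi^\top z$ has covariance $P:=\Phi^\top V^{-1}\Phi$.
Write $\sigma_i^2:=P_{ii}$.
Put $c_i:=\sigma_i\chi(y_i/\sigma_i)$ if $\sigma_i\geq\sigma$, and $c_i:=y_i$ otherwise.
Then $\E\|c\|_1\leq\tau^{-1}\sum_i\sigma_i+B\sigma$, and the Cauchy--Schwarz inequality gives the first bound.
Now put $e:=\Phi(y-c)$ and $\Gamma:=\Phi^\top\Phi$.
By \eqref{eq.hermite} and H\"older's inequality,
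\begin{equation*}
\E\|e\|^2\leq\mathrm{e}^{\tau^2/2}\sigma^{-4}\sum_{i,j}|\Gamma_{ij}|\,|P_{ij}|^3
\leq\mathrm{e}^{\tau^2/2}\sigma^{-4}\Big(\sum_{i,j}\Gamma_{ij}^4\Big)^{1/4}\Big(\sum_{i,j}P_{ij}^4\Big)^{3/4}.
\end{equation*}
Since $0\preceq P\preceq\Gamma/\rho$, the Schur product theorem gives $0\preceq P\circ P\preceq\rho^{-2}\,\Gamma\circ\Gamma$ for the entrywise squares.
Taking Frobenius norms yields $\sum P_{ij}^4\leq\rho^{-4}\sum\Gamma_{ij}^4$.
The second bound follows because $\sum\Gamma_{ij}^4\leq B+B^2\mu^4$.
\end{proof}

\subsection{Random signs against an adaptive input}

Put $\bar\mu:=L/\sqrt{M}$ and $\Lambda_0:=\sqrt{MN/L}$, and note that $\Lambda_0=o(\Lambda)$.
The next proof borrows two devices from sequential prediction.
One is a randomly perturbed potential \cite{RSS}.
The other is the log-determinant estimate for adaptive least squares \cite{APS,LW}; see \cite{CQRZ} for recent lower bounds on the associated martingales.

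\begin{lemma}
\label{lem.martingale}
Let $\eps_1,\ldots,\eps_N$ be independent uniformly random signs, and let each $f_t\in\R^D$ be a function of $\eps_1,\ldots,\eps_{t-1}$.
Suppose that $\|f_t\|\leq1$ and $|f_i\cdot f_j|\leq\bar\mu$ for all $t$, all $i\neq j$ and all signs.
Then $\E\|s_N\|_{(N)}\leq(1+o(1))\Lambda$.
\end{lemma}

\begin{proof}
Put $\rho:=r/L$, and define
\begin{equation*}
V_t:=\rho\mathrm{I}_D+\sum_{j\leq t}f_jf_j^\top,\qquad z_t:=V_t^{-1/2}g,\qquad \Psi_t:=\E\|s_t+V_tz_t\|_{(t)},
\end{equation*}
where the expectation is over the signs and $g$.
Jensen's inequality gives $\E\|s_N\|_{(N)}\leq\Psi_N$, and $\Psi_0\leq\sqrt{M\rho D}=O(\Lambda_0)$.
Split $\{1,\ldots,N\}$ into $J:=\lceil L^5\rceil$ consecutive intervals, each of length at most $2N/J$.
Consider one interval $(p,q]$ of length $B$, and put $\Phi:=[f_{p+1}\cdots f_q]$ and $C:=\Phi\Phi^\top=V_q-V_p$.
For $t$ in this interval,
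\begin{equation*}
f_t=V_tV_t^{-1}f_t=V_pV_t^{-1}f_t+\sum_{p<i\leq t}(f_i\cdot V_t^{-1}f_t)f_i.
\end{equation*}
Define $x_t:=\sum_{p<j\leq t}\eps_jV_j^{-1}f_j$ and $y_i:=\sum_{t=i}^q\eps_t(f_i\cdot V_t^{-1}f_t)$ for $p<i\leq q$.
Then
\begin{equation}
\label{eq.split}
s_q+V_qz_q=\big[s_p+V_p(x_q+z_q)\big]+\Phi y+\Phi\Phi^\top z_q.
\end{equation}
We bound the three terms in turn.

For the first term, let $h(x):=\|s_p+V_px\|_{(p)}$.
For $p<t\leq q$, conditioning on $\eps_1,\ldots,\eps_{t-1}$ fixes $h$, $x_{t-1}$, $f_t$ and $V_t$.
Lemma~\ref{lem.convex} then gives $\E h(x_t+z_t)\leq\E h(x_{t-1}+z_{t-1})$.
Iterating, the expected $\|\cdot\|_{(q)}$ norm of the first term is at most $\E h(z_p)=\Psi_p$.

For the second term, each $y_i$ is a sum of martingale differences.
The last claim of Lemma~\ref{lem.convex} therefore gives
\begin{equation*}
\E\|y\|^2\leq\E\sum_{p<t\leq q}f_t^\top V_t^{-1}CV_t^{-1}f_t
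\leq\E\tr\big(C(V_p^{-1}-V_q^{-1})\big)
=\E\tr\big(CV_p^{-1}CV_q^{-1}\big)
\leq\rho^{-2}\,\E\|C\|_{\mathrm{F}}^2.
\end{equation*}
Here $\|C\|_{\mathrm{F}}^2\leq B+B^2\bar\mu^2=O(N^2\bar\mu^2/J^2)$.
Hence
\begin{equation*}
\E\|\Phi y\|_{(q)}\leq\sqrt{B}~\E\|y\|=O\big((N/J)^{3/2}\bar\mu/\rho\big)=O\big(L^2\sqrt{MN}/J^{3/2}\big)=O(\Lambda_0/J).
\end{equation*}

For the third term, condition on all of the signs, and apply Lemma~\ref{lem.threshold} with $V=V_q$, $\sigma^2=1/(rL)$ and $\tau^2=2\log(r/L^{20})$.
We have $B\sigma=O(\Lambda_0/J)$ and $\sigma^{-4}\rho^{-3}=L^5/r$.
Since $N\leq2M^2$, we also have $B+B^2\bar\mu^4=O(NL^4)$.
Thus $\E\|e\|^2=O(NL^{-11})$, and so $\sqrt{M}\,\E\|e\|=O(\Lambda_0/J)$.

Substituting these bounds into \eqref{eq.split} gives
\begin{equation*}
\Psi_q\leq\Psi_p+\tau^{-1}\,\E\sqrt{B\tr(V_q^{-1}C)}+O(\Lambda_0/J).
\end{equation*}
Applying $1-\lambda\leq-\log\lambda$ to the eigenvalues of $V_q^{-1}V_p$ shows that $\tr(V_q^{-1}C)\leq\log\det V_q-\log\det V_p$.
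By the AM--GM inequality, the sum of these traces over all intervals is at most
\begin{equation*}
\log\det(V_N/\rho)\leq D\log\Big(1+\frac{N}{D\rho}\Big)\leq D\log(1+L).
\end{equation*}
Summing over the intervals and applying the Cauchy--Schwarz inequality, we conclude that
\begin{equation*}
\Psi_N\leq\tau^{-1}\sqrt{ND\log(1+L)}+O(\Lambda_0)=(1+o(1))\Lambda.\qedhere
\end{equation*}
\end{proof}

It remains to remove the randomness.
We use the standard fact that randomization does not help against a fully adaptive opponent \cite{BBKTW}.

\begin{proof}[Proof of Theorem~\ref{thm.upper}]
Consider the $N$-round game in which an adversary presents unit vectors and a player signs them.
The player wins if $\nu_G/\mu_G$ satisfies the claimed bound.
By backward induction, one side has a winning strategy, and a winning strategy for the player is a deterministic online rule.
It therefore suffices to fix a strategy for the adversary and show that independent random signs beat it with positive probability.

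Under such a strategy, $f_t$ is a function of $\eps_1,\ldots,\eps_{t-1}$.
Stop at the first time $t$ at which either $\|s_{t-1}\|_{(t-1)}>(1+\eta)\Lambda$, or $|\langle f_i,f_t\rangle|>\bar\mu$ for some $i<t$.
Let $\tilde f_t$ equal $f_t$ before this time and $0$ from then on, and let $\tilde s_N:=\sum_t\eps_t\tilde f_t$.
Lemma~\ref{lem.martingale} applies to this stopped sequence.
Consider the following events, where the norm in $\mathcal{E}_1$ is the one defined by the stopped sequence:
\begin{equation*}
\mathcal{E}_1:=\big\{\|\tilde s_N\|_{(N)}\leq(1+\eta)\Lambda\big\},\qquad
\mathcal{E}_2:=\Big\{\max_i\Big|\sum_{j>i}\eps_j\langle\tilde f_i,\tilde f_j\rangle\Big|\leq L\bar\mu\sqrt{N}\Big\},\qquad
\mathcal{E}_3:=\big\{\|s_N\|\leq L^{1/4}\sqrt{N}\big\}.
\end{equation*}
Markov's inequality gives $\Pr(\mathcal{E}_1^{\mathrm{c}})\leq(1+o(1))/(1+\eta)$.
Azuma's inequality, applied to real and imaginary parts, gives $\Pr(\mathcal{E}_2^{\mathrm{c}})\leq4N\mathrm{e}^{-L^2/4}=o(1)$.
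Since $\E\|s_N\|^2=N$, we also have $\Pr(\mathcal{E}_3^{\mathrm{c}})\leq L^{-1/2}$.
Hence some outcome lies in all three events, and we fix such an outcome.

If $\mu_F>\bar\mu$, then $\mathcal{E}_3$ gives $(N-1)\nu_G/\mu_F\leq(\|s_N\|+1)/\bar\mu=O(\Lambda_0)$.
Suppose instead that $\mu_F\leq\bar\mu$.
Then the second stopping condition never occurs, and $\mathcal{E}_1$ rules out the first.
Thus $\tilde f_t=f_t$ and $\|s_{t-1}\|_{(t-1)}\leq(1+\eta)\Lambda$ for every $t$.
By \eqref{eq.dual} and $\mathcal{E}_2$, every index $i$ satisfies
\begin{equation*}
\Big|\sum_{j\neq i}\eps_j\langle f_i,f_j\rangle\Big|
\leq|\langle f_i,s_{i-1}\rangle|+L\bar\mu\sqrt{N}
\leq(1+\eta+o(1))\,\mu_F\Lambda,
\end{equation*}
where we used the Welch bound to get $L\bar\mu\sqrt{N}/\mu_F=O(L^2\sqrt{N})=o(\Lambda)$.
The player wins in both cases.
\end{proof}

Letting $\eta\to0$ in Theorems~\ref{thm.lower} and~\ref{thm.upper} proves Theorem~\ref{thm.main}.
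We leave open whether a polynomial-time rule attains the same threshold.

\section{Greedy and randomized flipping}

We now return to the two procedures of \cite{BCM}.
Our first result shows that, for complex frames, the condition $N\geq M^2+3M+3$ for linear-time flipping has the correct leading constant.
In view of Corollary~\ref{cor.threshold}, linear-time flipping therefore misses the best deterministic online threshold by a factor $(1+o(1))\log M/\log\log M$.

\begin{theorem}[Sharpness of linear-time flipping]
\label{thm.greedy}
Fix $\alpha,\delta\in(0,1)$.
For large $M$ and $M^{1+\alpha}\leq N\leq(1-\delta)M^2$, there is a complex $M\times N$ unit norm frame with $\mu_F=(1+o(1))/\sqrt{M}$ on which linear-time flipping gives $\nu_G\geq(1-o(1))/\sqrt{N}$.
In particular, $G$ violates (SCP-2).
\end{theorem}

\begin{proof}
Let $p=(1-o(1))M$ be the largest prime with $p\leq M-2$, so that $N\leq p^2$.
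The chirp frame \cite[Section~3.3]{BCM} is a union of $p$ orthonormal bases of $\C^p$ with worst-case coherence $p^{-1/2}$.
Each basis sums to $\sqrt{p}$ times the first identity basis element, and this sum has inner product $1$ with every member of the frame.
List the bases one after another, negating every second basis, to get $b_1,\ldots,b_{p^2}$.
Then $\langle\sum_{j<t}b_j,b_t\rangle$ equals $0$ when $b_t$ lies in an odd-numbered basis, and $-1$ otherwise.

Take orthonormal $e,e'\in\C^M$ orthogonal to $\C^p$, and put $\omega:=1-\frac1M$ and $N':=N-M-1$.
For $t\leq N'$, define
\begin{equation*}
f_t:=\sqrt{\omega}\,b_t+x_te+x_t'e',\qquad y_t:=\sum_{j\leq t}x_j.
\end{equation*}
Here $x_t:=0$ in odd-numbered bases, and $x_t:=\min\{M^{-1/2},\omega/y_{t-1}\}$ in the others, with $\omega/0:=\infty$.
The real number $x'_t$ is chosen so that $x_t^2+x_t'^2=\frac1M$ and $x'_t\sum_{j<t}x'_j\leq0$.
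These choices give $\langle\sum_{j<t}f_j,f_t\rangle\leq0$, so linear-time flipping keeps each of $f_1,\ldots,f_{N'}$.

At least $N'/2-p$ of these steps lie in even-numbered bases.
At most $M+1$ of them have $x_t=M^{-1/2}$, since this requires $y_{t-1}\leq\sqrt{M}$.
Each of the others increases $y_t^2$ by at least $2\omega$.
Hence $y_{N'}^2\geq(1-o(1))N$.
Now take $f_{N'+1}:=e$, and let the last $M$ elements be unit vectors with $\|f_t-b_t\|\leq N^{-2}$, chosen so that $F$ has rank $M$.
Then $\mu_F\leq p^{-1/2}+O(1/M)$, which matches the Welch bound asymptotically, and the element $e$ gives $(N-1)\nu_G\geq y_{N'}-N^{-1}$.
\end{proof}

Randomization changes the picture, because an input that is fixed in advance cannot react to the signs.
The first part of the following theorem is a direct consequence of \cite{KRR}, and the second part shows that it is optimal.

\begin{theorem}[Randomized online flipping]
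\label{thm.random}
There are absolute constants $c,C>0$ such that the following hold for large $M$.
\begin{enumerate}
\item[(i)] If $N\geq CM\sqrt{\log M}$, then some randomized online rule achieves (SCP-2) with probability at least $1-N^{-1}$ on each $M\times N$ unit norm frame.
\item[(ii)] If $2M\leq N\leq cM\sqrt{\log M}$, then every randomized online rule achieves (SCP-2) with probability only $o(1)$ on some real $M\times N$ unit norm frame with $\mu_F\leq12/\sqrt{M}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Kulkarni, Reis and Rothvoss \cite[Theorem~1]{KRR} give a randomized online rule whose signed sum $s$ satisfies $\E\exp((s\cdot v)^2/100)\leq2$ for every unit vector $v$ and every fixed input of unit vectors.
A union bound gives $\max_i|\langle f_i,s\rangle|=O(\sqrt{\log N})$ with probability at least $1-N^{-1}$.
In this event, $\nu_G=O(\sqrt{\log N}/N)$, while $\mu_F/\sqrt{M}\geq1/(2M)$ by the Welch bound.
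This proves (i).

For (ii), let $m$ be the power of two in $(M/4,M/2]$, and write $\R^M=\R^{M-m}\oplus\R^m$.
Begin the frame with the identity basis of the first summand.
Continue with $N-M$ vectors from Lemma~\ref{lem.code} in the second summand, including a full basis.
End with the $m$ columns of a normalized Walsh--Hadamard matrix, supported on the first $m$ coordinates, whose rows have been multiplied by independent uniformly random signs.
This frame has $\mu_F\leq\sqrt{32/m}\leq12/\sqrt{M}$.

The row signs are independent of the signs that the rule gave to the identity basis.
Hence, as $i$ ranges over the last $m$ indices, the sums $\sum_{j\neq i}\eps_j\langle f_i,f_j\rangle$ are the normalized Walsh--Hadamard coefficients of a uniformly random vector in $\{\pm1\}^m$.
By a theorem of Rodier \cite{Rodier}, their largest magnitude is $(1+o(1))\sqrt{2\log m}$ with probability $1-o(1)$.
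In this event, $\nu_G\geq\sqrt{\log M}/N>12/M\geq\mu_G/\sqrt{M}$, provided $c<\frac{1}{12}$.
Averaging over the row signs gives a single frame on which the rule fails with probability $1-o(1)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{APS}
Y. Abbasi-Yadkori, D. P\'al, C. Szepesv\'ari, Improved algorithms for linear stochastic bandits, Adv. Neural Inf. Process. Syst. 24 (2011).

\bibitem{AT}
D.J. Altschuler, K. Tikhomirov, Online Beck--Fiala down to logarithmic sparsity, arXiv:2607.14238.

\bibitem{ALS}
R. Alweiss, Y.P. Liu, M. Sawhney, Discrepancy minimization via a self-balancing walk, Proc. 53rd ACM Symp. Theory Comput. (2021).

\bibitem{BCJ}
W.U. Bajwa, R. Calderbank, S. Jafarpour, Why Gabor frames? Two fundamental measures of coherence and their role in model selection, J. Commun. Netw. 12 (2010) 289--307.

\bibitem{BCM}
W.U. Bajwa, R. Calderbank, D.G. Mixon, Two are better than one: Fundamental parameters of frame coherence, Appl. Comput. Harmon. Anal. 33 (2012) 58--78; arXiv:1103.0435.

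\bibitem{BBKTW}
S. Ben-David, A. Borodin, R. Karp, G. Tardos, A. Wigderson, On the power of randomization in on-line algorithms, Algorithmica 11 (1994) 2--14.

\bibitem{CTX}
R. Calderbank, A. Thompson, Y. Xie, On block coherence of frames, arXiv:1307.7544.

\bibitem{CQRZ}
F. Chen, J. Qian, A. Rakhlin, N. Zhivotovskiy, Self-normalized martingales and uniform regret bounds for linear regression, arXiv:2605.01628.

\bibitem{greedy}
W. Czerwi\'nski, D. Dadush, E. Ergen, A. Ghosh, S. Lasota, {\L}. Orlikowski, Greedy vector balancing, arXiv:2606.17991.

\bibitem{KRR}
J. Kulkarni, V. Reis, T. Rothvoss, Optimal online discrepancy minimization, arXiv:2308.01406.

\bibitem{LW}
T.L. Lai, C.Z. Wei, Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems, Ann. Statist. 10 (1982) 154--166.

\bibitem{Maurey}
B. Maurey, Some deviation inequalities, Geom. Funct. Anal. 1 (1991) 188--197.

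\bibitem{Mixon}
D.G. Mixon, Sparse signal processing with frame theory, Ph.D. thesis, Princeton University, 2012; arXiv:1204.5958.

\bibitem{Prekopa}
A. Pr\'ekopa, On logarithmic concave measures and functions, Acta Sci. Math. (Szeged) 34 (1973) 335--343.

\bibitem{RSS}
A. Rakhlin, O. Shamir, K. Sridharan, Relax and randomize: From value to algorithms, Adv. Neural Inf. Process. Syst. 25 (2012).

\bibitem{Rodier}
F. Rodier, Asymptotic nonlinearity of Boolean functions, Des. Codes Cryptogr. 40 (2006) 59--70.

\bibitem{Rothvoss}
T. Rothvoss, Constructive discrepancy minimization for convex sets, SIAM J. Comput. 46 (2017) 224--234.

\bibitem{Royen}
T. Royen, A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions, Far East J. Theor. Stat. 48 (2014) 139--145.

\bibitem{Spencer77}
J. Spencer, Balancing games, J. Combin. Theory Ser. B 23 (1977) 68--74.

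\bibitem{Spencer85}
J. Spencer, Six standard deviations suffice, Trans. Amer. Math. Soc. 289 (1985) 679--706.

\bibitem{Talagrand}
M. Talagrand, Transportation cost for Gaussian and other product measures, Geom. Funct. Anal. 6 (1996) 587--600.

\bibitem{Welch}
L.R. Welch, Lower bounds on the maximum cross correlation of signals, IEEE Trans. Inform. Theory 20 (1974) 397--399.

\end{thebibliography}

\end{document}
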